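\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\EN}{\mathcal{E}_N}
\newcommand{\spow}[2]{\lfloor #1 \rceil^{#2}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Seeber's Error Bound\\ for the Super-Twisting Differentiator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The super-twisting differentiator estimates the derivative of a signal with bounded second derivative. For bounded measurement noise, and under a two-sided condition on the gains, Seeber proved an explicit error bound that holds after a finite time. This note gives a short, elementary proof of that theorem under the same hypotheses. Subtracting a ramp from the error turns finite-time convergence into an invariance property, which is checked by three one-line estimates. The proof also gives an explicit convergence time that does not depend on the noise. A variant determines the exact asymptotic worst-case error for gains $\lambda_2>1$, $\lambda_1\ge\sqrt{8(\lambda_2+1)}$.
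\end{abstract}

\section{Introduction}

Control systems often need the derivative of a signal that can only be measured with noise. If the second derivative of the signal is bounded by $L$ and the noise by $N$, the best attainable worst-case error is of order $\sqrt{NL}$; see \citet{sh2023} and, for higher derivatives, \citet{sh2026}. A linear high-gain differentiator reaches this order when it is tuned to $N$ \citep{vk2008}. The super-twisting differentiator of \citet{levant1998} reaches it with suitable gains that do not depend on $N$.

The constant in front of $\sqrt{NL}$ was studied by \citet{amf2012}, and \citet{fv2022} report sharp error estimates for the corresponding observer with measurement error. The work closest to this note is that of \citet{seeber2023}, whose main theorem gives the constant $2\sqrt{\alpha(\lambda_2+1)}$, with $\alpha\in(1,4]$, under the gain condition \eqref{eq:cond} below. Its proof builds a nonsmooth Lyapunov function on six regions of the plane. It estimates a decay rate in five cases, treats the borders between regions with Clarke's generalized gradient, applies the comparison lemma, and then maximizes the error over a sublevel set. Later work includes noise bounds for an implicit discretization \citep{seeber2024} and computer-certified Lyapunov functions for the noise-free case \citep{zmh2026}. No other proof of Seeber's theorem is known to the present author.

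This note proves that theorem at full strength by a shorter argument. A ramp that vanishes in finite time is subtracted from the differentiation error, so that the difference satisfies the desired upper bound from the start. It then suffices to show that one differentiable barrier is never crossed, which needs neither a decay estimate nor nonsmooth analysis. The parabolas that form the barrier come from Seeber's Lyapunov function, as detailed in Remark~\ref{rem:compare}. Invariance arguments are classical \citep{blanchini1999}, and time-varying barriers are a known way of enforcing deadlines \citep[e.g.,][]{ld2019}.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the entire proof of the main theorem. Section~\ref{sec:example} evaluates the bounds in an example, and Section~\ref{sec:conclusion} concludes. The appendix proves a supplementary proposition, on which the main theorem does not rely.

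\textbf{Notation:} For $r\in\RR$, let $[r]_+=\max\{r,0\}$ and $\spow{r}{1/2}=|r|^{1/2}\sign(r)$. The symbol $\spow{r}{0}$ means $\sign(r)$ if $r\ne0$, and any value in $[-1,1]$ if $r=0$. Relations between time derivatives hold almost everywhere.

\section{Super-twisting differentiator}
\label{sec:prelim}

For positive parameters $\lambda_1,\lambda_2,L$, the differentiator with input $u$ and output $y=y_2$ is
\begin{equation}
\label{eq:diff}
\begin{aligned}
\dot y_1&=\lambda_1\sqrt L\,\spow{u-y_1}{1/2}+y_2, &\qquad y_1(0)&=u(0),\\
\dot y_2&=\lambda_2L\,\spow{u-y_1}{0}, & y_2(0)&=0.
\end{aligned}
\end{equation}
Its input is $u=f+\eta$ with $f\in\FL$ and $\eta\in\EN$. Here $\FL$ consists of the differentiable functions $f:[0,\infty)\to\RR$ whose derivative is Lipschitz continuous with $|\ddot f|\le L$, and $\EN$ consists of the measurable functions $\eta:[0,\infty)\to[-N,N]$.

A solution in the sense of \citet{filippov1988} is a locally absolutely continuous function that satisfies \eqref{eq:diff} almost everywhere, with the above convention for $\spow{0}{0}$. The right-hand side grows at most linearly in the state, so solutions extend to all $t\ge0$.

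\section{Main Results}
\label{sec:main}

\subsection{Exact asymptotic worst-case error}

The following by-product of the method serves as a benchmark for the main theorem. It is proven in Appendix~\ref{app:exact}.

\begin{prop}
\label{prop:exact}
Let $L>0$, $N\ge0$, $\lambda_2>1$, and $\lambda_1\ge\sqrt{8(\lambda_2+1)}$. Then
\begin{equation}
\label{eq:exact}
\sup\ \limsup_{t\to\infty}|y(t)-\dot f(t)|=\frac{\lambda_1(\lambda_2+1)}{\sqrt2\,\lambda_2}\sqrt{NL},
\end{equation}
where the supremum is over all $f\in\FL$, $\eta\in\EN$, and solutions of \eqref{eq:diff} with $u=f+\eta$.
\end{prop}

\subsection{Error bound after a finite time}

The next statement is the main theorem of \citet{seeber2023}, with a bound on the transient added. It is proven in Section~\ref{sec:proof}.

\begin{thm}
\label{thm:main}
Let $L>0$, $N\ge0$, and $\alpha\in(1,4]$, and let $\lambda_1,\lambda_2>0$ satisfy
\begin{equation}
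\label{eq:cond}
1<\frac{\lambda_1}{\sqrt{8(\lambda_2+1)}}<\frac{(\alpha+1)\lambda_2+\alpha-1}{2\sqrt\alpha\,(\lambda_2+1)}.
\end{equation}
Then there is an $\eps>0$, depending only on $\lambda_1,\lambda_2,\alpha,L$, such that for all $f\in\FL$ and $\eta\in\EN$, every solution of \eqref{eq:diff} with $u=f+\eta$ satisfies
\begin{equation}
\label{eq:bound}
|y(t)-\dot f(t)|\le2\sqrt{\alpha(\lambda_2+1)}\sqrt{NL}+\bigl[\,|\dot f(0)|-\eps t\,\bigr]_+
\qquad\text{for all }t\ge0.
\end{equation}
In particular, $|y(t)-\dot f(t)|\le2\sqrt{\alpha(\lambda_2+1)}\sqrt{NL}$ for all $t\ge\tau=|\dot f(0)|/\eps$.
\end{thm}

\begin{rem}[Convergence time]
The original theorem asserts, for fixed parameters, that some $\tau$ depending only on $\dot f(0)$ and $\eta(0)$ exists. Here $\tau$ is explicit, with $\eps$ given in \eqref{eq:v}, and it depends on neither $\eta$ nor $N$.
\end{rem}

\begin{rem}[Tightness]
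For $N>0$, the first term of \eqref{eq:bound} equals the exact value \eqref{eq:exact} multiplied by
\[
\sqrt\alpha\cdot\frac{\lambda_2}{\lambda_2+1}\cdot\frac{\sqrt{8(\lambda_2+1)}}{\lambda_1}<\sqrt\alpha\le2 .
\]
This recovers Seeber's observation that the bound loses at most a factor of $\sqrt\alpha$.
\end{rem}

\section{Barrier and Proof of the Bound}
\label{sec:proof}

Write $k=\lambda_1\sqrt L$, $a=(\lambda_2+1)L$, and $b=(\lambda_2-1)L$. Let $x_1=y_1-f$, $x_2=y_2-\dot f$, and $s=x_1-\eta$. Then
\begin{equation}
\label{eq:error}
\begin{aligned}
\dot x_1&=x_2-k\spow{s}{1/2}, &\qquad x_1(0)&=\eta(0),\\
\dot x_2&=-\lambda_2L\spow{s}{0}-\ddot f, & x_2(0)&=-\dot f(0).
\end{aligned}
\end{equation}
Thus $\dot x_2\le a$ always, and $\dot x_2\le-b$ when $s>0$.

\subsection{Barrier}

Set $c=\alpha a$ and $m=k\sqrt{c/2}-c$. The left inequality in \eqref{eq:cond} says that $k^2>8a$. Multiplying \eqref{eq:cond} by $2\sqrt{ac}$ gives $2\sqrt{ac}<m+c<b+c$. Since $\alpha\le4$ implies $c\le2\sqrt{ac}$, it follows that $0<m<b$. Define
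\begin{equation}
\label{eq:v}
v=x_2-\bigl[\,|\dot f(0)|-\eps t\,\bigr]_+
\qquad\text{with}\qquad
\eps=\min\{c-a,\ b-m\}>0 .
\end{equation}
Then $v\le x_2$, $v(0)\le0$, and $\dot v\le\dot x_2+\eps$. Hence
\begin{equation}
\label{eq:vdot}
\dot v\le c\ \text{ always},\qquad \dot v\le-m\ \text{ when }s>0 .
\end{equation}
The barrier and its time derivative are
\begin{equation}
\label{eq:p}
p=\frac{[v]_+^2}{2c}-\frac{[-x_2]_+^2}{2a},
\qquad
\dot p=\frac{[v]_+\,\dot v}{c}+\frac{[-x_2]_+\,\dot x_2}{a}.
\end{equation}
The ordinary chain rule applies here, because $r\mapsto[r]_+^2$ is continuously differentiable.

\subsection{Auxiliary lemma}

The only tool needed is the following standard fact.

\begin{lem}
\label{lem:inv}
Let $g:[0,T]\to\RR$ be absolutely continuous with $g(0)\le0$. If $\dot g\le0$ at almost every time at which $g>0$, then $g\le0$ on $[0,T]$.
\end{lem}

\begin{proof}
If $g(t_1)>0$, let $t_0$ be the last zero of $g$ before $t_1$. Then $g(t_1)=\int_{t_0}^{t_1}\dot g\,\mathrm dt\le0$, a contradiction.
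\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

It is first shown that
\begin{equation}
\label{eq:barrier}
p\le x_1+N\qquad\text{for all }t\ge0 .
\end{equation}
This holds initially, since $p(0)\le0\le\eta(0)+N$. By Lemma~\ref{lem:inv}, it suffices to prove $\dot x_1\ge\dot p$ at times when $p>x_1+N$. At such times $s<p$, and there are three cases.
\begin{enumerate}
\item[(i)] If $x_2<0$, then $v<0$ and $-s>-p=x_2^2/(2a)$. As $k^2\ge8a$,
\[
\dot x_1=x_2+k\sqrt{-s}\ge|x_2|\ge|x_2|\,\dot x_2/a=\dot p .
\]
\item[(ii)] If $x_2\ge0$ and $s\le0$, then by \eqref{eq:vdot},
\[
\dot x_1\ge x_2\ge[v]_+\ge[v]_+\,\dot v/c=\dot p .
\]
\item[(iii)] If $x_2\ge0$ and $s>0$, then $0<s<p$ forces $v>0$ and $s<v^2/(2c)$. By \eqref{eq:vdot},
\[
\dot x_1\ge v-kv/\sqrt{2c}=-mv/c\ge v\dot v/c=\dot p .
\]
\end{enumerate}
This proves \eqref{eq:barrier}.

Whenever $v>2\sqrt{cN}$, one has $p=v^2/(2c)>2N$. Then \eqref{eq:barrier} gives $x_1>N$, so $s>0$ and $\dot v\le-m<0$. Lemma~\ref{lem:inv} therefore yields $v\le2\sqrt{cN}$ for all $t\ge0$. This is the bound \eqref{eq:bound} for $x_2=y-\dot f$. Changing the signs of $f,\eta,y_1,y_2$ preserves \eqref{eq:diff} and gives the same bound for $-x_2$.\qed

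\begin{rem}[Relation to the original proof]
\label{rem:compare}
The Lyapunov function of \citet{seeber2023} is assembled from three functions $W_1,W_2,W_3$ and their reflections. For $t\ge\tau$, the quantity $p-x_1$ equals $W_1(x_1,x_2)$ if $x_2\ge0$ and $W_3(-x_1,-x_2)$ if $x_2<0$, and the line $x_2=2\sqrt{cN}$ is a level curve of $W_2$. The sign checks above correspond to estimates made there, with the decay terms left out.

The simplification comes from two changes. First, the two parabolas are joined where they are tangent, and the line is handled afterwards, so no corner has to be examined. Second, the ramp absorbs the slack in the inequalities $a<c$ and $m<b$ once, in \eqref{eq:v}. This replaces the five decay-rate estimates and the comparison lemma. The bound on $x_2$ is then read off directly, without analyzing a sublevel set.
\end{rem}

\section{Numerical Example}
\label{sec:example}

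Consider the values $L=1$, $N=0.01$, $\lambda_1=4.1$, $\lambda_2=1.1$, and $\alpha=4$ used by \citet{seeber2023}. They give $a=2.1$, $b=0.1$, $c=8.4$, $m\approx0.0025$, and $\eps\approx0.0975$. Theorem~\ref{thm:main} bounds the error by $2\sqrt{0.084}\approx0.580$ from time $\tau\approx10.26\,|\dot f(0)|$ on. The exact asymptotic worst case \eqref{eq:exact} is approximately $0.553$.

For these gains, no convergence time that is valid for all $N\ge0$ can be smaller than $10\,|\dot f(0)|$; compare \citet{seeber2020}. Indeed, if $N=0$, $\dot f(0)>0$, and $\ddot f=L$, then $y(t)\le\lambda_2Lt$ implies $\dot f(t)-y(t)\ge\dot f(0)-0.1\,t$. In this example, $\tau$ is thus within three percent of the best noise-independent value.

\section{Conclusion and Outlook}
\label{sec:conclusion}

Seeber's error bound was derived, under its original gain condition, from a single barrier inequality, and the derivation supplies an explicit convergence time. A translate of the barrier gives the exact asymptotic worst-case error when $\lambda_2>1$ and $\lambda_1\ge\sqrt{8(\lambda_2+1)}$. Smaller values of $\lambda_1$ are not covered, because the estimate in case (i) then fails. Extending the argument to such gains, and to sampled measurements, is left for future work.

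\appendix

\section{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

Use $k,a,b$ and the error system \eqref{eq:error} from Section~\ref{sec:proof}. The hypotheses give $0<b<a$ and $k^2\ge8a$, and the right-hand side of \eqref{eq:exact} equals $ak\sqrt{2N}/(a+b)$.

\subsection{Upper bound}

Choose any $\eps\in(0,b)$, and now set $c=a+\eps$ and $m=b-\eps>0$. Define $v$ and $p$ as in \eqref{eq:v} and \eqref{eq:p} with these constants. Then \eqref{eq:vdot} still holds. Fix $\sigma>2N$ and put
\[
E=\frac{ck\sqrt\sigma}{a+b},\qquad d=\frac{E^2}{2c}-\sigma .
\]
Here $d\ge0$, because $ck^2\ge8a^2\ge2(a+b)^2$.

Suppose that $v$ reaches $E$, and let $T>0$ be the first time it does. The claim is that $p-d\le x_1+N$ on $[0,T]$. This holds at $t=0$. Wherever it fails, $s<p-d\le p$, so cases (i) and (ii) of Section~\ref{sec:proofmain} apply unchanged. In case (iii), $0<v\le E$, and therefore
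\[
s<\frac{v^2}{2c}-d\,\frac{v^2}{E^2}=\frac{\sigma v^2}{E^2},
\qquad
\dot x_1\ge v-\frac{k\sqrt\sigma}{E}\,v=-\frac{mv}{c}\ge\dot p .
\]
Lemma~\ref{lem:inv} proves the claim.

At time $T$, the claim gives $x_1(T)\ge\sigma-N>N$. By continuity of $x_1$, one has $s>0$, and hence $\dot v\le-m$, on an interval ending at $T$. So $v>E$ just before $T$, which contradicts the choice of $T$. Consequently $v<E$ for all $t\ge0$. Together with the sign symmetry, this gives $\limsup_{t\to\infty}|x_2(t)|\le E$. Letting $\eps\downarrow0$ and $\sigma\downarrow2N$ proves the upper bound.

\subsection{Lower bound}

Only $N>0$ needs to be considered. Fix $\sigma\in(0,2N)$ and $h\in(0,1]$. Let $s$ be the square wave of period $(a+b)h$ that equals $0$ on $[0,bh)$ and $\sigma$ on $[bh,(a+b)h)$. The mean of $k\sqrt s$ is $\mu=ak\sqrt\sigma/(a+b)$.

Let $x_2$ be continuous, with slope $a$ where $s=0$ and slope $-b$ where $s=\sigma$. It rises and falls by $abh$ in each period, so it is periodic. Choose its additive constant so that its mean is $\mu$, and define
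\[
x_1(t)=\frac\sigma2+\int_0^t\bigl(x_2(r)-k\sqrt{s(r)}\,\bigr)\,\mathrm dr,
\qquad \eta=x_1-s,
\qquad f(t)=-x_2(0)\,t-\frac{Lt^2}{2}.
\]
These functions satisfy \eqref{eq:error}, including the initial conditions, with $\spow{s}{0}=-1$ where $s=0$. Moreover, $f\in\FL$.

The integrand has period $(a+b)h$ and mean zero, and it is bounded uniformly in $h$. Hence $x_1\to\sigma/2$ uniformly on $[0,\infty)$ as $h\to0$. Since $|\sigma/2-s|=\sigma/2<N$, it follows that $\eta\in\EN$ for small $h$. Then $y_1=f+x_1$ and $y_2=\dot f+x_2$ solve \eqref{eq:diff} with an admissible input, and $\limsup_{t\to\infty}|y(t)-\dot f(t)|\ge\mu$. Letting $\sigma\uparrow2N$ completes the proof.\qed

\end{document}
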